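\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cut}{\operatorname{cut}}

\title{Near-Optimal Hierarchical Regret Minimization\\ on Unknown Game Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Counterfactual Regret Minimization (HCFR), due to Chen et al., learns option-based strategies in imperfect information games. With $|\cI|$ information sets, $|Z|$ options and $|A|$ actions, it guarantees average regret $O(|\cI||Z|\sqrt{|A|/T})$ after $T$ traversals of the game tree. We give a hierarchical update rule with average regret $\tO(\sqrt{|\cI||Z||A|/T})$, with high probability, after $T$ sampled plays of a tree that is not known in advance. When options are hidden from the opponent, the dependence on the options disappears. When the skills are also frozen, $|Z|$ can replace $|A|$. All three rates are minimax optimal up to logarithmic factors. The result also improves on the best known guarantee without options. In zero-sum games of horizon $H$ whose players have $A_{\mathcal X}$ and $B_{\mathcal Y}$ actions in total, it lowers the number of plays needed to learn an $\epsilon$-equilibrium on an unknown tree from $\tO(H^2(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2)$ to $\tO(H(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2)$. This matches the lower bound of Fiegel et al.\ up to logarithmic factors.

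\medskip\noindent\textbf{Keywords:} imperfect information games, options, regret minimization, outcome sampling
\end{abstract}

\section{Introduction}

Imperfect Information Games (IIGs) describe sequential competition between players who each see only part of the state. A standard way to solve a two-player zero-sum IIG is to let both players minimize regret and then average their strategies, as in Counterfactual Regret Minimization (CFR) \cite{zinkevich}. In large games the learner often has only a simulator, and must discover the game tree by playing.

Long games invite the use of skills, that is, reusable low-level strategies among which a high-level strategy chooses. Chen, Wu, Wang and Aggarwal \cite{chen} brought this idea to CFR through the option framework \cite{sutton}. Their main convergence theorem, for the tabular algorithm HCFR, leaves room for improvement in three respects. It assumes full traversals, although the intended setting is model-free. Its bound is linear in the number of information sets. Finally, these information sets record past options, which multiplies their number by a factor exponential in the depth. Replacing HCFR by the best flat method does not settle the matter: on an unknown tree, the best previous sample complexity exceeds the lower bound by a factor equal to the horizon \cite{fiegel23}.

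We address these issues with one algorithm, Hierarchical Power-mean Regret Minimization (HPRM). We make three contributions. \textbf{(1)} HPRM improves the HCFR bound by a factor $\sqrt{|\cI||Z|}$, up to logarithms that do not involve $T$, using one play per iteration (Theorem \ref{thm:main}). With private options, the bound counts only the information sets of the original game. Lower bounds show that these rates are nearly optimal (Proposition \ref{prop:lower}). \textbf{(2)} With a single option, HPRM closes the horizon gap of \cite{fiegel23} (Corollary \ref{cor:flat}). Thus prior knowledge of the tree is worth at most a logarithmic factor in the minimax sample complexity. \textbf{(3)} A self-tuning version needs neither the size of the tree nor $T$. Its regret scales with the part of the tree actually encountered and with the cost of the best strategy (Theorem \ref{thm:adaptive}).

Our results are theoretical and concern the tabular, model-free setting. We do not analyze the neural extension in \cite{chen}.

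\section{Background}

\subsection{Regret Minimization in IIGs}\label{sec:regret}

We consider finite extensive-form games with chance moves and perfect recall. Fix a player $i$. For a strategy profile $\sigma$, let $u_i(\sigma)$ be its expected payoff. Let $\pi_i^\sigma$ and $\pi_{-i}^\sigma$ be the contributions to a reach probability made by $i$ and by everyone else, including chance. The average overall regret is
\begin{equation}\label{eq:regret}
R^T_{full,i}=\frac1T\max_{\sigma_i'}\sum_{t=1}^T\bigl(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\bigr).
\end{equation}

We express payoffs through costs. Each move of player $i$ is followed by a cost in $[0,1]$, determined by the history reached when $i$ is next to move or the game ends. \textbf{At most $D$ costs in a play are nonzero}, where $D\ge1$ is known. In every play in which $i$ moves, its payoff is a fixed constant minus $\Delta$ times its total cost. This covers two standard models.
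\begin{itemize}
\item \emph{Terminal payoffs} \cite{chen}. If payoffs lie in a known interval $[u_{\max}-\Delta,u_{\max}]$, charge $(u_{\max}-u_i)/\Delta$ to the player's last move. Then $D=1$, whatever the depth.
\item \emph{Stage rewards} \cite{fiegel23}. If each of $H$ steps yields a reward in $[0,1]$, then $D=H$ and $\Delta=1$.
\end{itemize}
In iteration $t$, one play is sampled from $\sigma^t$. The player observes only its own information sets along this play, the choices available at them, and its costs. The opponent may choose $\sigma^t_{-i}$ knowing $\sigma_i^t$ and all earlier plays.

\subsection{Options and Hierarchical CFR}

In the extended game of \cite{chen}, a move is a pair $(z,a)$ of an option and a primitive action. At an information set $I$, it has probability $\sigma_i^{\mathrm H}(z|I)\,\sigma_i^{\mathrm L}(a|I,z)$. The low-level strategy $\sigma_i^{\mathrm L}(\cdot|\cdot,z)$ is the skill of option $z$. Erasing the options from a history gives a history of the original game, which determines the player to move, the available choices, the chance probabilities and the costs.

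Write $\cI_i$ and $\cI_i^0$ for the information sets of player $i$ in the extended and the original game. As in the analysis of \cite{chen}, the extended game has perfect recall. Let $|Z_i|$ and $|A_i|$ be the largest numbers of options and actions at an information set. HCFR applies regret matching to exact counterfactual values at both levels. For terminal payoffs, Theorem 3 of \cite{chen} gives
\begin{equation}\label{eq:hcfr}
R^T_{full,i}\le \Delta\,|\cI_i|\bigl(\sqrt{|Z_i|}+|Z_i|\sqrt{|A_i|}\bigr)/\sqrt T .
\end{equation}

We call options \emph{private} if each extended information set consists of an original information set together with the acting player's own past options. If $|Z_i|$ options are always available, an original information set preceded by $k$ own moves then splits into $|Z_i|^k$ extended ones.

\section{Related Works}

With full traversals, regret minimization on trees is well understood. Kernelized multiplicative weights and mirror descent with dilated entropy have cumulative regret $O(\sqrt{T\log|\mathcal V|})$, where $\mathcal V$ is the set of reduced pure strategies \cite{komwu,fan}. This is optimal on every tree \cite{soleymani}. We do not improve these results, which use much stronger feedback than ours.

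Learning from sampled plays includes Monte Carlo CFR \cite{lanctot,farina20}, which \cite{chen} extends to options with unbiased, variance-reduced estimators. Balanced OMD \cite{bai} and LocalOMD \cite{fiegel24} have sample complexity linear in the total number of actions. Balanced FTRL \cite{fiegel23} also has the optimal dependence on the horizon. \textbf{These three guarantees require the tree in advance}, because the algorithms are weighted by subtree sizes. Recent work on payoff-only feedback \cite{maiti} and on switching regret \cite{pasteris} also assumes a known tree.

For unknown trees, Farina and Sandholm \cite{farina21} obtain $O(T^{3/4})$ regret with high probability. IXOMD \cite{kozuno} reaches $\sqrt T$, but its sample complexity is quadratic in the size of the tree. The closest work to ours is Adaptive FTRL \cite{fiegel23}, which to our knowledge has the best previous guarantee on unknown trees. \textbf{HPRM removes its extra horizon factor and retains its trajectory-only updates.}

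Several of our ingredients are borrowed. We use the sequence form \cite{stengel}, the averaging argument behind Kuhn's theorem \cite{kuhn}, and bottom-up local optimization as for dilated regularizers \cite{hoda,kozuno}. Our estimator uses implicit exploration \cite{kocak,neu}. The idea of making its exploration parameter inversely proportional to an accumulated estimate is due to \cite{fiegel23}. Restarting by doubling is standard \cite{auer}, and high-probability small-loss bounds for bandits were obtained by other means in \cite{lee}. Power means have served as backups in tree search \cite{dam}. What we add is a homogeneous power objective in place of entropy regularization, a way of initializing it as the tree is discovered, and the analysis.

\section{Methodology}

\textbf{First,} we put three hierarchical learning problems in a common linear form. \textbf{Second,} we define the update rule and state its guarantee. \textbf{Finally,} we remove its tuning parameters.

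\subsection{Preliminaries}\label{sec:prelim}

We treat the following settings. In each, the maximum in \eqref{eq:regret} ranges over all admissible hierarchical strategies, including those that depend on the entire option history.
\begin{itemize}
\item[\textbf{(F)}] \emph{Full extended game.} Every strategy is admissible, and the opponent may observe options. This is the setting of \eqref{eq:hcfr}.
\item[\textbf{(P)}] \emph{Private options.} For each $J\in\cI_i^0$ and each option $z$, the skill must lie in a nonempty compact convex set $C(J,z)$ of action distributions, revealed when $J$ is visited. Taking all distributions leaves the skill unconstrained.
\item[\textbf{(S)}] \emph{Frozen skills.} This is (P) with $C(J,z)=\{\beta_z(\cdot|J)\}$. It models transferred or expert skills, which may be stochastic.
\end{itemize}

The learner stores data at \emph{decision points} $J$. At each of them we partition the available pairs $(z,a)$ in two ways, shown in Table \ref{tab:settings}. The \emph{branches} $\cB(J)$ describe what later decision points remember. The \emph{labels} $\cL(J)$ describe where costs are recorded.

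\begin{table}[h]
\centering
\caption{The three settings. Here $\cL$ is the set of all labels.}\label{tab:settings}
\begin{tabular}{lllll}
\toprule
Setting & Decision points & Branches & Labels & Bound on $|\cL|$\\
\midrule
(F) & $\cI_i$ & one per pair & one per pair & $|\cI_i||Z_i||A_i|$\\
(P) & $\cI_i^0$ & one per action & one per action & $|\cI_i^0||A_i|$\\
(S) & $\cI_i^0$ & one per action & one per option & $|\cI_i^0||Z_i|$\\
\bottomrule
\end{tabular}
\end{table}

Put $\cE(J)=\cB(J)\cup\cL(J)$, and let $\cE$ be the disjoint union of these sets. By perfect recall, each decision point is either a root or has a unique parent branch. Let $S(e)$ be the set of decision points with parent $e$; it is empty if $e$ is not a branch.

Let $Y(J)$ be the set of admissible joint distributions $y$ of $(z,a)$ at $J$. In (F) it is the whole simplex. Otherwise it is defined by $y(z,\cdot)\in(\sum_a y(z,a))\,C(J,z)$ for all $z$. It is compact and convex. A family $(y_J)$ with $y_J\in Y(J)$ defines an admissible strategy: $\sigma^{\mathrm H}_i$ is the marginal of $z$, and $\sigma^{\mathrm L}_i$ is the conditional distribution of $a$. Options of probability zero receive any admissible skill.

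For an admissible strategy, define
\begin{equation}\label{eq:plan}
x(J,z,a)=\sum_{I\text{ over }J}\pi_i^\sigma(I)\,\sigma_i^{\mathrm H}(z|I)\,\sigma_i^{\mathrm L}(a|I,z),\qquad
\mu(e)=\sum_{(z,a)\in e}x(J,z,a)\quad(e\in\cE(J)).
\end{equation}
The first sum runs over the extended information sets corresponding to $J$; in (F) this is only $I=J$. Write $x(J)=\sum_{z,a}x(J,z,a)$. We call $\mu$ the \emph{plan} of the strategy and denote the set of plans by $\cM$. A play defines a vector $c\in[0,1]^{\cE}$, in which the cost of each move is entered at its label and all other entries are zero.

Finally, suppose that a label $e\in\cL(J_k)$ is reached from a root through decision points and branches $J_1,b_1,\dots,b_{k-1},J_k$. Define
\[
\cut(e)=\cL(J_k)\cup\bigcup_{j<k}\bigl(\cB(J_j)\setminus\{b_j\}\bigr).
\]
The learner knows this set as soon as it has visited $e$.

\begin{prop}\label{prop:linear}
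In each setting the following hold.
\begin{enumerate}
\item[(i)] $\cM\subseteq[0,1]^{\cE}$ is compact and convex, and every plan is generated by a family $(y_J)$.
\item[(ii)] Each opponent strategy determines a vector $\ell\in[0,1]^{\cE}$ such that $\E[c(e)]=\mu(e)\ell(e)$ for every $e$ and every admissible strategy with plan $\mu$.
\item[(iii)] $\sum_{f\in\cut(e)}\mu(f)=1$ for every label $e$ and every $\mu\in\cM$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:linear}. Plays in which $i$ never moves contribute the same payoff to all its strategies. Hence, with superscript $t$ denoting iteration $t$,
\begin{equation}\label{eq:linear}
R^T_{full,i}=\frac{\Delta}{T}\,(\bar L-L^*),\qquad
\bar L=\sum_{t=1}^T\langle\mu^t,\ell^t\rangle,\qquad
L^*=\min_{\nu\in\cM}\sum_{t=1}^T\langle\nu,\ell^t\rangle .
\end{equation}

\subsection{Hierarchical Power-Mean Regret Minimization}\label{sec:hprm}

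Entropy regularization needs a reference strategy. The divergence from the uniform strategy grows with the depth, while a reference that is balanced by subtree sizes requires the tree. We use an objective that needs no reference strategy.

HPRM has a label budget $n$, a cost budget $m$ and a parameter $\eta\in(0,1]$. Put $\omega=\eta m/n$. The algorithm maintains weights $W\in[0,\infty)^{\cE}$, initially zero, and plays a plan attaining
\begin{equation}\label{eq:phi}
\Phi(W)=\min_{\mu\in\cM}\sum_{e\in\cE}W(e)\,\mu(e)^{1+\eta}.
\end{equation}
All labels start \emph{inactive}. After play $t$, the weights change in two steps.

\textbf{Estimation.} Every active label $e$ is updated by
\begin{equation}\label{eq:update}
W(e)\leftarrow W(e)+\frac{\eta\,c^t(e)}{\mu^t(e)+1/W(e)}.
\end{equation}

\textbf{Seeding.} Every inactive label $e$ with $c^t(e)>0$ becomes active, and $\omega$ is added to $W(f)$ for each $f\in\cut(e)$. By Proposition \ref{prop:linear}(iii), such a \emph{seed} is a fictitious cost that is the same for all strategies. It gives the new label a large initial weight without changing which strategy is best.

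Because the objective is homogeneous, the best behavior below a decision point does not depend on the probability of reaching it. This leads to the recursion
\begin{equation}\label{eq:recursion}
Q(e)=W(e)+\sum_{J'\in S(e)}V(J'),\qquad
V(J)=\min_{y\in Y(J)}\sum_{e\in\cE(J)}Q(e)\,y(e)^{1+\eta}.
\end{equation}
Let $y_J$ be a minimizer, with ties broken by a fixed rule.

\begin{prop}\label{prop:local}
The family $(y_J)$ attains \eqref{eq:phi}. Unvisited decision points have $V=0$, and an iteration changes $Q$, $V$ and $y$ only at the decision points it visits. In setting (F), the values $Q(I,z,a)$ at an information set $I$ are either all zero, in which case any local strategy is optimal, or all positive, in which case
\begin{equation}\label{eq:closed}
\begin{aligned}
\sigma_i^{\mathrm L}(a|I,z)&\propto Q(I,z,a)^{-1/\eta}, &\qquad Q(I,z)&:=\Bigl(\sum_a Q(I,z,a)^{-1/\eta}\Bigr)^{-\eta},\\
\sigma_i^{\mathrm H}(z|I)&\propto Q(I,z)^{-1/\eta}, & V(I)&=\Bigl(\sum_z Q(I,z)^{-1/\eta}\Bigr)^{-\eta}.
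\end{aligned}
\end{equation}
\end{prop}

See Appendix \ref{app:local} for the proof. Equation \eqref{eq:closed} takes the place of the two regret-matching rules of HCFR. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, let $n\ge\max(|\cL|,D)$ be an integer, and let $d$ bound the size of every cut. Run HPRM with
\[
m=DT,\qquad \eta=\min\Bigl\{1,\sqrt{n\Lambda/(m\iota)}\Bigr\},\qquad\text{where }\ \Lambda=\ln(6n),\ \ \iota=\ln(6nd/\delta).
\]
In each of the settings (F), (P) and (S), and against any adaptive opponent, with probability at least $1-\delta$,
\[
R^T_{full,i}\le 8\Delta\sqrt{\frac{D\,n\,\ln(6n)\,\ln(6nd/\delta)}{T}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. In (F) and (P) a cut consists of labels, so we may take $d=n$. In (S) it has at most $n$ labels and $n(|A_i|-1)$ branches, so we may take $d=n|A_i|$. \textbf{For terminal payoffs, the bound therefore contains no depth factor.}

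To obtain an equilibrium, define the average strategy by $\bar y_J=\sum_t x^t(J)y_J^t/\sum_t x^t(J)$. If the denominator vanishes, take any point of $Y(J)$. The usual conversion \cite{zinkevich} applies (Appendix \ref{app:nash}).

\begin{prop}\label{prop:nash}
In a two-player zero-sum game, the average strategies are admissible. Neither player can gain more than $R^T_{full,1}+R^T_{full,2}$ by deviating from them to another admissible strategy.
\end{prop}

In (F), and in (P) with unconstrained skills, this is an approximate Nash equilibrium of the whole game. In (S), it is an approximate equilibrium of the game restricted to the given skills.

\subsection{Self-Tuning Extension}\label{sec:adaptive}

Let $N_t$ be the number of distinct labels that received a positive cost in the first $t$ plays, and let $\widehat L_t$ be the total cost of these plays. Let $n_t$ and $m_t$ be the least powers of two with
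\[
n_t\ge N_{t-1}+D,\qquad m_t\ge N_{t-1}+D+\widehat L_{t-1}.
\]
\emph{Self-tuning HPRM} uses $n=n_t$, $m=m_t$ and $\eta=\sqrt{n_t/m_t}$. Whenever $(n_t,m_t)$ changes, it resets all weights to zero and makes all labels inactive. The counters $N_t$ and $\widehat L_t$ are never reset.

\begin{theorem}\label{thm:adaptive}
Fix $T\ge1$ and $\delta\in(0,1)$, and let $d$ bound the size of every cut. Put $\kappa=\ln(9dDT/\delta)$ and $N'=N_T+D$. In each setting, and against any adaptive opponent, self-tuning HPRM satisfies, with probability at least $1-\delta$,
\[
R^T_{full,i}\le\frac{\Delta}{T}\min\Bigl\{91\,\kappa\sqrt{N'DT},\ \ 64\,\kappa\sqrt{N'(N'+L^*)}+(64\kappa)^2N'\Bigr\}.
\]
\end{theorem}

This is proved in Appendix \ref{app:adaptive}. The algorithm is not given $T$, $\delta$, $d$ or $|\cL|$. If some admissible strategy has cost zero, its average regret is $\tO(\Delta N'/T)$.

\section{Pseudo Code of HPRM}

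\begin{algorithm}[H]
\caption{HPRM with parameters $(n,m,\eta)$}\label{alg}
\begin{algorithmic}[1]
\State $\omega\gets\eta m/n$; all labels are inactive; missing entries of $W$, $Q$ and $V$ are read as $0$
\For{$t=1,2,\dots$}
\State \textbf{Play} once, drawing an option and then an action from $y_J$ at each decision point $J$
\State \textbf{Record} the visited points $J_1,\dots,J_k$, the costs $c^t$, and $\mu^t(e)$ for the visited labels
\State \textbf{Update} each active label with $c^t(e)>0$ by \eqref{eq:update}
\State \textbf{Activate} each inactive label with $c^t(e)>0$, adding $\omega$ to $W$ on $\cut(e)$
\For{$j=k,\dots,1$}
\State \textbf{Recompute} $Q$, $V$ and $y$ at $J_j$ by \eqref{eq:recursion}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Each value $\mu^t(e)$ is a product of local probabilities along the play. The sums over $S(e)$ can be cached. All seeds of a play can be added in one backward pass by counting the activations further down the path. A play with $k$ own moves therefore takes $O(k|Z_i||A_i|)$ operations in setting (F). In (P) and (S), each visited point requires one convex minimization in at most $|Z_i||A_i|$ variables, which we assume is solved exactly. For unconstrained skills, this minimization has the same closed form over primitive actions.

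\section{Comparison and Optimality}

\subsection{Comparison with HCFR}

Table \ref{tab:hier} specializes Theorem \ref{thm:main} to terminal payoffs. In setting (F), the bound \eqref{eq:hcfr} is at least $\sqrt{|\cI_i||Z_i|}/(8\sqrt{\Lambda\iota})$ times ours, for every $T$. Our bound holds with high probability because the feedback is sampled, whereas \eqref{eq:hcfr} is deterministic.

\begin{table}[h]
\centering
\caption{Average regret for terminal payoffs, divided by $\Delta$.}\label{tab:hier}
\begin{tabular}{lll}
\toprule
Method & Feedback per iteration & Bound\\
\midrule
HCFR \cite{chen} & full traversal & $O\bigl(|\cI_i||Z_i|\sqrt{|A_i|/T}\bigr)$\\
HPRM, setting (F) & one play & $\tO\bigl(\sqrt{|\cI_i||Z_i||A_i|/T}\bigr)$\\
HPRM, setting (P) & one play & $\tO\bigl(\sqrt{|\cI_i^0||A_i|/T}\bigr)$\\
HPRM, setting (S) & one play & $\tO\bigl(\sqrt{|\cI_i^0||Z_i|/T}\bigr)$\\
\bottomrule
\end{tabular}
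\end{table}

The bound for (P) says that private options and convex skill constraints add no statistical cost. The bound for (S) says that a small library of frozen skills reduces this cost, when the benchmark is the best use of that library.

\subsection{Comparison with State-of-the-Art Model-Free Algorithms}

In the model of \cite{fiegel23} there are no options. Each player moves $H$ times, and each step gives the first player a reward $r\in[0,1]$ and the second player $-r$. The players have $X$ and $Y$ information sets, with $A_{\mathcal X}$ and $B_{\mathcal Y}$ actions in total. Given $A_{\mathcal X}$, $H$, $T$ and $\delta$, Adaptive FTRL guarantees cumulative regret at most
\[
6H\sqrt{A_{\mathcal X}T\,\bigl(1+\log_2(1+T)\bigr)\ln(3A_{\mathcal X}T/\delta)}
\]
with probability $1-\delta$.

\begin{cor}\label{cor:flat}
Given the same inputs, HPRM guarantees cumulative regret at most
\[
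8\sqrt{HA_{\mathcal X}T\,\ln(6A_{\mathcal X})\ln(6A_{\mathcal X}^2/\delta)}
\]
with probability $1-\delta$. In self-play it finds an $\epsilon$-Nash equilibrium, with probability $1-\delta$, from $\tO(H(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2)$ plays.
\end{cor}
\begin{proof}
Use setting (F) with one option, and give the players the costs $1-r$ and $r$. Apply Theorem \ref{thm:main} with $D=H$, $\Delta=1$ and $n=d=A_{\mathcal X}\ge H$. For self-play, apply it to each player with failure probability $\delta/2$ and use Proposition \ref{prop:nash}.
\end{proof}

\begin{table}[h]
\centering
\caption{Plays needed for an $\epsilon$-equilibrium, up to logarithmic factors. The lower bound allows the number of actions to vary between information sets.}\label{tab:flat}
\begin{tabular}{lll}
\toprule
Method & Plays & Needs the tree\\
\midrule
Balanced OMD \cite{bai}, LocalOMD \cite{fiegel24} & $H^3(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2$ & yes\\
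Balanced FTRL \cite{fiegel23} & $H(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2$ & yes\\
IXOMD \cite{kozuno} & $H^2(XA_{\mathcal X}+YB_{\mathcal Y})/\epsilon^2$ & no\\
Adaptive FTRL \cite{fiegel23} & $H^2(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2$ & no\\
\textbf{HPRM} & $H(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2$ & \textbf{no}\\
\midrule
Lower bound \cite{fiegel23} & $H(A_{\mathcal X}+B_{\mathcal Y})/\epsilon^2$ & \\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab:flat} summarizes the comparison. The gain matters most on deep, unbalanced trees, where $H$ can be polynomial in the size of the tree. On a tree that branches at every move, $H$ is only logarithmic in that size.

\subsection{Lower Bounds}

The standard reduction from multi-armed bandits shows that the three HPRM rates in Table \ref{tab:hier} are optimal in the worst case, up to logarithmic factors (Appendix \ref{app:lower}).

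\begin{prop}\label{prop:lower}
Let $k=|Z_1||A_1|$ in setting (F), $k=|A_1|$ in setting (P), or $k=|Z_1|\le|A_1|$ in setting (S). Suppose $k\ge2$, $X\ge1$ and $T\ge Xk$. There is a game in that setting, with $X$ decision points for player $1$ and terminal payoffs in $\{0,1\}$, in which every learner using one play per iteration has
\[
\E\bigl[R^T_{full,1}\bigr]\ge\tfrac1{30}\sqrt{Xk/T}
\]
against some fixed sequence of opponent strategies. This holds even if the learner knows the tree.
\end{prop}

\section{Conclusion}

HPRM learns hierarchical strategies from sampled plays of an unknown game tree at the minimax rate, up to logarithmic factors. It improves the convergence bound of HCFR and closes the horizon gap between known and unknown trees. A logarithmic gap remains: our regret bound exceeds that of Balanced FTRL, which knows the tree, by a factor of order $\sqrt{\ln n}$. We do not know whether this factor is necessary. Extending the guarantee to function approximation is also open.

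\appendix

\section{Proof of Proposition \ref{prop:linear}}\label{app:linear}

\textbf{(i)} At a root, $x(J)=1$. Now let $J$ have parent branch $b\in\cB(J')$. The extended information sets over $J$ correspond bijectively to the choices of an extended information set over $J'$ and a pair in $b$. Hence $x(J)=\sum_{(z,a)\in b}x(J',z,a)$. By \eqref{eq:plan} and the convexity of $Y(J)$, we also have $x(J,\cdot,\cdot)\in x(J)Y(J)$.

Conversely, suppose that $x\ge0$ satisfies these three constraints. Put $y_J=x(J,\cdot,\cdot)/x(J)$, choosing any point of $Y(J)$ if $x(J)=0$. Induction from the roots shows that $(y_J)$ generates $x$.

The constraints define a convex set, since $\alpha Y(J)+\alpha'Y(J)=(\alpha+\alpha')Y(J)$ for $\alpha,\alpha'\ge0$. This set is compact, being a continuous image of $\prod_JY(J)$. Finally, $\cM$ is a linear image of it.

\textbf{(ii)} Consider the histories $h$ at which $i$ is to move or the game has ended, and in which the last move of $i$ was $(z,a)$ at $J$. In (F), each is reached with probability $x(J,z,a)\pi_{-i}^\sigma(h)$.

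In (P) and (S), group these histories by their option-free versions. Each player's move probabilities depend on no options but its own, so the sum over option sequences factors across players. The probability of a group is therefore $x(J,z,a)$ times a factor that depends neither on $\sigma_i$ nor on $z$.

Thus the expected cost attached to the move is $x(J,z,a)g(J,z,a)$ in (F) and $x(J,z,a)g(J,a)$ otherwise, where $g$ does not depend on $\sigma_i$. This identity also holds for inadmissible strategies, and some pure strategy has $x(J,z,a)=1$. Hence $g\in[0,1]$. On labels, take $\ell=g$ in (F) and (P), and take $\ell(J,z)=\sum_a\beta_z(a|J)g(J,a)$ in (S). Set $\ell=0$ elsewhere.

\textbf{(iii)} For $j<k$, the branches of $J_j$ other than $b_j$ have total mass $x(J_j)-x(J_{j+1})$. The labels of $J_k$ have total mass $x(J_k)$. The sum telescopes to $x(J_1)=1$. \qed

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

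For an arbitrary family $y=(y_J)$, define
\[
F_J(y)=\sum_{e\in\cE(J)}y_J(e)^{1+\eta}\Bigl(W(e)+\sum_{J'\in S(e)}F_{J'}(y)\Bigr).
\]
Since $\mu(e)$ is the product of the local probabilities leading to $e$, the objective in \eqref{eq:phi} is the sum of $F_J(y)$ over the roots. Backward induction gives $F_J(y)\ge V(J)$, with equality for the minimizers in \eqref{eq:recursion}. By Proposition \ref{prop:linear}(i), these minimizers attain $\Phi(W)$.

Both weight updates touch only visited decision points, and all ancestors of a visited point are visited. This proves the claims about unvisited points.

In (F), if no seeded path passes through $I$, all weights at and below $I$ vanish. If one does, induction from the end of that path shows that all $Q(I,z,a)$ are positive. In that case, the first-order condition on the simplex says that $Q(e)y(e)^\eta$ is constant. Thus $y(e)\propto Q(e)^{-1/\eta}$ and $V(I)=(\sum_eQ(e)^{-1/\eta})^{-\eta}$. Taking the marginal and conditional distributions gives \eqref{eq:closed}. \qed

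\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We bound $\Phi$ from below by the learner's cost and from above by the cost of any comparator. To cover Theorem \ref{thm:adaptive} as well, we work with a \emph{run}. This is a block of at most $T$ consecutive iterations of Algorithm \ref{alg}, started from zero weights with fixed $(n,m,\eta)$, such that:
\begin{itemize}
\item whether an iteration belongs to the run is determined before its play is sampled;
\item the number $N$ of labels activated is always at most $n$;
\item the total observed cost $\widehat L$ is always at most $m$.
\end{itemize}
Probabilities are conditional on the past at the start of the run. We write $\E_t$ for expectation given everything that precedes the sampling of play $t$, including $\mu^t$ and $\ell^t$.

\begin{lemma}\label{lem:step}
Let $\mu$ attain $\Phi(W)$, and let $W'(e)=W(e)(1+\eta r(e))$ with $r(e)\ge0$. Then
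\[
\Phi(W')\ge\Phi(W)+\eta\sum_eW(e)\mu(e)^{1+\eta}\frac{r(e)}{1+r(e)}.
\]
\end{lemma}
\begin{proof}
Fix $\nu\in\cM$ and suppress the argument $e$. Since $\cM$ is convex, first-order optimality of $\mu$ gives $\sum W\mu^\eta\nu\ge\sum W\mu^{1+\eta}=\Phi(W)$.

For any $s\ge0$, the tangent line at $s$ gives $\nu^{1+\eta}\ge(1+\eta)s^\eta\nu-\eta s^{1+\eta}$. Choose $s=\mu(1+\eta r)^{-1/\eta}$. Then $W's^\eta=W\mu^\eta$, and $s\le\mu/(1+r)$ by Bernoulli's inequality. Therefore
\[
\sum W'\nu^{1+\eta}\ge(1+\eta)\sum W\mu^\eta\nu-\eta\sum\frac{W\mu^{1+\eta}}{1+r}
\ge\Phi(W)+\eta\sum W\mu^{1+\eta}\frac r{1+r}.
\]
Minimize over $\nu$.
\end{proof}

\begin{lemma}\label{lem:path}
Suppose that the final weights $W$ of a run are all at most $\omega K$, where $K\ge1$. Then
\[
\widehat L+\frac{N\omega}\eta\le\frac{\Phi(W)}\eta+\frac{3N}\eta(1+\ln K)+\eta\widehat L\ln K+N\omega(1+\ln d).
\]
\end{lemma}
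\begin{proof}
Consider an active label in one iteration. Let $w$ be its weight before the update, $\mu$ its plan value and $c$ its cost. Put $v=w\mu$ and $r=c/(1+v)$. Then \eqref{eq:update} multiplies $w$ by $1+\eta r$. Also $c=r+vr$, so both $r$ and $vr$ lie in $[0,c]\subseteq[0,1]$.

In the bound of Lemma \ref{lem:step}, this label contributes $v\mu^\eta r/(1+r)$ to the increase of $\Phi/\eta$. The contribution falls short of $c$ by
\[
c-\frac{v\mu^\eta r}{1+r}=r+\mu^\eta\,vr\,\frac r{1+r}+vr(1-\mu^\eta)\le2r+vr(1-\mu^\eta).
\]
For $\mu>0$ we have $1-\mu^\eta\le\eta\ln(1/\mu)\le\eta\ln K+\eta/(K\mu)$. So the shortfall is at most
\begin{equation}\label{eq:shortfall}
2r+\eta c\ln K+\eta wr/K .
\end{equation}
This also holds for $\mu=0$, since then $v=0$.

An active label has weight at least $\omega$, and its weight never decreases. As $\eta r\le\log_2(1+\eta r)$ for $\eta r\in[0,1]$, each label satisfies
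\[
\sum_t\eta r\le\log_2K,\qquad \sum_t\eta wr\le\omega K .
\]
The costs received by inactive labels total at most $N$, because a positive cost activates its label. Summing \eqref{eq:shortfall}, we find that the estimation steps increase $\Phi/\eta$ by at least
\[
\widehat L-N-\frac{2N}\eta\log_2K-\eta\widehat L\ln K-N\omega .
\]

By Proposition \ref{prop:linear}(iii) and Jensen's inequality, every plan $\nu$ satisfies
\[
\sum_{f\in\cut(e)}\nu(f)^{1+\eta}\ge d^{-\eta}\ge1-\eta\ln d .
\]
Hence the $N$ seeds increase $\Phi/\eta$ by at least $N\omega/\eta-N\omega\ln d$. Add the two estimates, and use $\Phi(0)=0$ and $N+(2N/\eta)\log_2K\le(3N/\eta)(1+\ln K)$.
\end{proof}

Next we compare the weights with the true costs. Define a vector $U$, initially zero, that receives the same seeds as $W$. In the estimation step of iteration $t$, increase $U(e)$ by $\eta\ell^t(e)$ for every active label $e$. For $\delta'\in(0,1)$, put
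\[
\lambda=1+\ln(n+nT/m),\qquad \Gamma=n\lambda/\delta'\ge1 .
\]
Every entry of $U$ is at most $\bar U:=n\omega+\eta T=\omega\exp(\lambda-1)$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta'$, we have $W(e)\le\Gamma^\eta U(e)$ for all $e\in\cE$ at the end of every iteration of the run.
\end{lemma}
\begin{proof}
We use the inequality
\begin{equation}\label{eq:elem}
s^{1/\eta-1}(1-s)\le\eta\qquad(s>0).
\end{equation}
It is clear for $s\ge1$. For $s<1$, the left side is at most $\int_s^1\tau^{1/\eta-1}d\tau\le\eta$.

Fix an active label, suppress it from the notation, and define
\[
G(W,U)=(W/U)^{1/\eta}+\ln(\bar U/U)\ge0 .
\]
We show that $G$ is a supermartingale.

\emph{Estimation step.} Let $\ell=\ell^t(e)$, and let $\mu,c,v,r$ be as in Lemma \ref{lem:path}. If $\mu>0$, then $r\le c/(c+v)\le\ln(1+c/v)$. Since $\E_t[c]=\mu\ell$,
\[
\E_t\bigl[(1+\eta r)^{1/\eta}\bigr]\le\E_t[\exp(r)]\le1+\ell/W .
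\]
If $\mu=0$, then $c=0$ almost surely and the same bound holds. Bernoulli's inequality gives $(1+\eta\ell/U)^{1/\eta}\ge1+\ell/U$. With $s=W/U$, the expected increase of the first term of $G$ is thus at most
\[
s^{1/\eta}\Bigl(\frac{1+\ell/W}{1+\ell/U}-1\Bigr)
=s^{1/\eta-1}(1-s)\frac{\ell}{U+\ell}
\le\frac{\eta\ell}{U+\eta\ell}\le\ln\frac{U+\eta\ell}U .
\]
The last expression is exactly the decrease of the second term of $G$.

\emph{Seeding step.} A seed adds the same amount to $W$ and $U$. With $s=(W+\theta)/(U+\theta)$, inequality \eqref{eq:elem} gives
\[
\frac{d}{d\theta}G(W+\theta,U+\theta)=\frac{\eta^{-1}s^{1/\eta-1}(1-s)-1}{U+\theta}\le0 .
\]
So seeds never increase $G$, however they depend on the play.

Order the labels by activation time, breaking ties along the play. The activation time of the $k$-th label is a stopping time, at which the identity of this label is known. At the end of that iteration the label has $W=U\ge\omega$, so $G\le\lambda$. Start the supermartingale there and stop it at the end of the run. By Ville's maximal inequality, it ever exceeds $\Gamma$ with probability at most $\lambda/\Gamma=\delta'/n$. Since $(W/U)^{1/\eta}\le G$, a union bound over $k\le n$ proves the claim for active labels. All other entries have $W=U$.
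\end{proof}

\begin{lemma}\label{lem:run}
Let $L(\nu)=\sum_t\langle\nu,\ell^t\rangle$, summed over the run. With probability at least $1-\delta'$, every $\nu\in\cM$ satisfies
\[
\widehat L-L(\nu)\le\frac{3\lambda n}\eta+\eta m\,(\lambda+\ln d+2\ln\Gamma).
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma \ref{lem:conc}, and put $P=N\omega/\eta\le m$. By Proposition \ref{prop:linear}(iii), each seed adds exactly $\omega$ to $\langle\nu,U\rangle$. As $\nu(e)^{1+\eta}\le\nu(e)$,
\[
\Phi(W)/\eta\le\langle\nu,W\rangle/\eta\le\Gamma^\eta\bigl(L(\nu)+P\bigr).
\]
Lemma \ref{lem:path} applies with $K=\Gamma^\eta\exp(\lambda-1)$, for which $1+\ln K=\lambda+\ln\Gamma^\eta\le\lambda\Gamma^\eta$. Using $N\le n$, $\widehat L\le m$ and $N\omega\le\eta m$, we obtain
\begin{align*}
\widehat L+P&\le\Gamma^\eta\bigl(L(\nu)+P\bigr)+\Bigl(\frac{3n}\eta+\eta m\Bigr)(1+\ln K)+\eta m\ln d\\
&\le\Gamma^\eta\Bigl(L(\nu)+P+\frac{3\lambda n}\eta+\eta m(\lambda+\ln d)\Bigr).
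\end{align*}
Divide by $\Gamma^\eta$. Since $\Gamma^{-\eta}\ge1-\eta\ln\Gamma$ and $\widehat L+P\le2m$, the left side becomes at least $\widehat L+P-2\eta m\ln\Gamma$. Cancel $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:linear}, we must show $\bar L-L^*\le8\sqrt{nm\Lambda\iota}$. If $n\Lambda>m\iota$, then $m<n$ and $\bar L\le m\le\sqrt{nm}$, which suffices. So assume $\eta=\sqrt{n\Lambda/(m\iota)}$.

The $T$ iterations form one run. Take $\delta'=\delta/2$. Since $m\ge T$,
\[
\lambda\le1+\ln(2n)\le\Lambda,\qquad\lambda+\ln d\le\iota,\qquad\ln\Gamma=\ln(2n/\delta)+\ln\lambda\le\tfrac32\iota .
\]
Lemma \ref{lem:run} gives, with probability at least $1-\delta/2$,
\[
\widehat L-L^*\le3\Lambda n/\eta+4\eta m\iota=7\sqrt{nm\Lambda\iota}.
\]
The cost of play $t$ lies in $[0,D]$ and has conditional mean $\langle\mu^t,\ell^t\rangle$. By the Azuma--Hoeffding inequality and $D\le n$, with probability at least $1-\delta/2$,
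\[
\bar L-\widehat L\le D\sqrt{T\ln(2/\delta)/2}\le\sqrt{nm\Lambda\iota}.
\]
Add the last two bounds.
\end{proof}

\section{Proof of Proposition \ref{prop:nash}}\label{app:nash}

By convexity, $\bar y_J\in Y(J)$. By Appendix \ref{app:linear}, the family $(\bar y_J)$ generates the average of the vectors $x^t$. The payoff $u_1=-u_2$ is affine in each player's vector $x$. Hence
\[
\max_{\sigma_1}u_1(\sigma_1,\bar\sigma_2)-\min_{\sigma_2}u_1(\bar\sigma_1,\sigma_2)=R^T_{full,1}+R^T_{full,2},
\]
where both extrema range over admissible strategies. The left side is the sum of the two players' largest gains from deviating, and both gains are nonnegative. \qed

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

One play adds at most $D$ to each counter, so $N_t\le n_t$ and $\widehat L_t\le m_t$. Each maximal block with constant $(n_t,m_t)$ is therefore a run. There are at most $T$ runs, and we apply Lemma \ref{lem:run} to each with $\delta'=\delta/(2T)$. Every run has $n\le m$ and $n\le2DT$. Thus
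\[
\lambda\le1+\ln(3DT),\qquad\lambda+\ln d\le\kappa,\qquad\ln\Gamma\le\ln(4DT^2/\delta)+\ln\lambda\le\tfrac52\kappa ,
\]
and the bound of Lemma \ref{lem:run} is at most $9\kappa\sqrt{nm}$.

The product $nm$ at least doubles between runs. In the last run it is at most $4N'(N'+\widehat L_T)$. Summing the geometric series with a common comparator gives, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:real}
\widehat L_T-L^*\le\frac{18\kappa}{1-2^{-1/2}}\sqrt{N'(N'+\widehat L_T)}\le62\,\kappa\sqrt{N'(N'+\widehat L_T)} .
\end{equation}

Let $C_t\in[0,D]$ be the cost of play $t$. For $\theta>0$, the bound $\exp(-s)\le1-s+s^2/2$ for $s\ge0$ gives
\[
\E_t[\exp(-\theta C_t)]\le\exp\bigl((-\theta+\theta^2D/2)\,\E_t[C_t]\bigr).
\]
Hence $\exp(\theta(\bar L-\widehat L_T)-\theta^2D\bar L/2)$ has expectation at most $1$. Apply Markov's inequality with $\theta=1/(D\sqrt j)$ for $j=1,\dots,T$. With probability at least $1-\delta/2$, all these $j$ satisfy $\bar L-\widehat L_T\le\bar L/(2\sqrt j)+\kappa D\sqrt j$. Choosing $j=\max(1,\lceil\bar L/D\rceil)$ yields
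\begin{equation}\label{eq:mean}
\bar L-\widehat L_T\le2\kappa\sqrt{D(D+\bar L)}\le2\kappa\sqrt{N'(N'+\bar L)} .
\end{equation}

Put $\xi=N'+\max(\widehat L_T,\bar L)$ and $\alpha=64\kappa\sqrt{N'}$. By \eqref{eq:real} and \eqref{eq:mean},
\[
\bar L-L^*\le\xi-(N'+L^*)\le\alpha\sqrt\xi .
\]
The second inequality implies $\sqrt\xi\le\alpha+\sqrt{N'+L^*}$, which proves the second bound of the theorem. If $N'\le DT$, then $\xi\le2DT$, and the first bound follows from $64\sqrt2<91$. Otherwise it follows from $\bar L\le DT\le\sqrt{N'DT}$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We use Theorem 5.1 of \cite{auer}. For $k\ge2$ arms and $\tau$ rounds, it provides a distribution over reward tables with entries in $[0,1]$ on which every bandit algorithm has expected regret at least $\frac1{20}\min(\sqrt{k\tau},\tau)$ against the best arm.

In our game, player $2$ has a single option and first announces one of $X$ contexts. Player $1$ then moves once. Player $2$ observes the label of this move and chooses whether player $1$ receives $0$ or $1$. In (F), player $2$ observes the pair $(z,a)$. In (P), skills are unconstrained and it observes $a$. In (S), the skills play distinct pure actions, so observing $a$ identifies the label. In every case player $1$ has $X$ decision points with $k$ labels each.

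Let $\tau=\lfloor T/X\rfloor$, so that $\tau\ge k$ and $\tau\ge T/(2X)$. Player $2$ announces each context for one block of $\tau$ iterations. For each block, draw an independent reward table from the distribution above. Player $2$ pays $1$ with probability equal to the table entry for the current round and the chosen label. In any remaining iterations it pays $0$.

Within a block, the learner is a bandit algorithm, since earlier blocks supply only independent randomness. The comparator may choose the best label separately in each context. The expected cumulative regret is therefore at least
\[
\frac X{20}\sqrt{k\tau}\ge\frac1{20}\sqrt{\frac{XkT}2}\ge\frac1{30}\sqrt{XkT}.
\]
Some fixed choice of the tables attains this bound. \qed

\end{document}
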